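# Descent to a local solution of the multi-source Weber problem is PLS-complete in three dimensions

Claude

*Autonomous unpublished manuscript*

The multi-source Weber problem asks for $K$ facilities that minimise the sum of the distances from $n$ points to their nearest facility. We consider the task of finding a configuration that is no worse than a given starting point, and that neither step of Cooper's location–allocation method can improve by more than $\epsilon$. With $\epsilon$ given in binary, this task is PLS-complete, even for distinct points of unit weight in $\mathbb R^3$. Two positive results, both for unit weights and arbitrary dimension, delimit the hardness. For fixed $K$, the task is solvable in polynomial time. If the distances are raised to a fixed rational power $q>1$, as in $K$-means, it is solvable in polynomial time with $K$ part of the input.

**Keywords:** Multi-source Weber problem, spatial median, diff-convex, local search, PLS

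**AMS Subject Classification:** 90B85, 90C26, 68Q17

## 1. Introduction

Given points $a_1,\dots,a_n\in\mathbb Q^d$ and an exponent $q\ge1$, let

$$F(y):=\sum_{k=1}^n\min_{i=1,\dots,K}\|a_k-y_i\|^q,\qquad y=(y_1,\dots,y_K)\in(\mathbb R^d)^K. \tag{1}$$

Minimising $F$ is the multi-source Weber, or $K$-spatial-medians, problem when $q=1$, and the $K$-means problem when $q=2$. The former is NP-hard even in the plane [15], so one usually seeks a local solution. The standard method, due to Cooper [5], alternately allocates each point to a nearest facility and moves each facility to a spatial median of its points. We call a configuration *$\epsilon$-stable* if neither step can gain more than $\epsilon$.

For a single facility, interior point methods need a number of steps logarithmic in the accuracy [24]. Valkonen [22] extended such methods to differences of convex functions, with (1) as a principal application. For relative accuracy $\tau$, his bound is $O(\log\tau^{-1})$ as long as the Newton systems stay away from singularities. Without that assumption his bounds are polynomial in $\tau^{-1}$. This leaves open whether the loss is caused by the method or by the problem.

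We answer this question for stable configurations.

- **Hardness.** For $q=1$ and $d=3$, finding an $\epsilon$-stable configuration with $F(y)\le F(y^0)$, for a given start $y^0$, is PLS-complete (Theorem 5.3). Unless all of PLS is solvable in polynomial time, no algorithm does this in time polynomial in the size of the data and $\log\tau^{-1}$.
- **Higher powers.** For every fixed rational $q>1$, the allocation of an exact local minimiser with $F(y)\le F(y^0)$ can be found in polynomial time, for arbitrary $K$ and $d$ (Theorem 6.2).
- **Few facilities.** For $q=1$, fixed $K$ and arbitrary $d$, it suffices to solve a number of single-facility problems polynomial in $n$ and $\log\tau^{-1}$ (Theorem 6.4).

All three results concern unit weights. Some condition such as $F(y)\le F(y^0)$ is needed for hardness, because placing all facilities at the spatial median of the data gives a trivial stable configuration. Attraction to that point was observed in [22, Section 7]. Our hardness result does not cover the weaker notion of semi-criticality used in [22], which allows a point to be split between facilities.

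The difficulty in the proof comes from the unit weights. Local search for quadratic functions of bits is PLS-complete [19], but in general instances a bit may have to respond to exponentially small differences between large weights. A facility cannot be relied on to do so, since gaining or losing one point changes the force on it by a unit vector. We therefore first prove hardness for quadratic functions in which *every* flip has a large effect relative to the weights at the flipped variable. We then represent each variable by a facility confined to a very short segment. This is where $q=1$ matters: a spatial median can remain exactly at a data point while the forces on it change, so that movements on much smaller scales can still be detected.

The closest earlier work concerns $K$-means. Lloyd's method can take exponentially many steps in the plane [23], and predicting its outcome is PSPACE-complete [18], although its smoothed complexity is polynomial [2]. These results concern one algorithm, and Theorem 6.2 shows that for unit weights its fixed points are nevertheless easy to find. PLS-completeness is known for the Hartigan–Wong neighbourhood [14], and for swap neighbourhoods in discrete location problems [1, 3]. These neighbourhoods contain moves that Cooper's method cannot make. For continuous problems, CLS-completeness is known for KKT points of quadratic programs [7], even with two negative eigenvalues [25]. We know of no earlier hardness result for local solutions of (1) with $q=1$.

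Section 2 fixes the definitions. The reduction occupies Sections 3–5, which treat quadratic functions, a one-dimensional model of location and allocation, and its embedding in $\mathbb R^3$. Section 6 contains the algorithms, and Section 7 lists what remains open.

## 2. Preliminaries

### 2.1. *Stable pairs*

Except in Section 6.1, we take $q=1$. An *allocation* is a map $\pi:\{1,\dots,n\}\to\{1,\dots,K\}$, and its fibres are called *clusters*. Set

$$C(y,\pi):=\sum_k\|a_k-y_{\pi(k)}\|^q,\qquad \Phi(\pi):=\min_yC(y,\pi),$$

so that $F(y)=\min_\pi C(y,\pi)$.

**Definition 2.1:** The pair $(y,\pi)$ is *$\epsilon$-stable* if

$$C(y,\pi)\le F(y)+\epsilon\quad\text{and}\quad C(y,\pi)\le\Phi(\pi)+\epsilon .$$

The problem LOCAL-WEBER is the following: given the points, a rational start $y^0$ and a rational $\epsilon>0$, all in binary, find an $\epsilon$-stable pair with $F(y)\le F(y^0)$.

Suppose $y$ is a local minimiser of $F$, and $\pi$ allocates each point to a nearest facility. Then $y$ locally minimises the convex function $C(\cdot,\pi)$, so the pair is $0$-stable.

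### 2.2. *Polynomial local search*

The class PLS [11] consists of the search problems that reduce to finding a local optimum, when a starting solution, the costs, and an improving neighbour if one exists, are all computable in polynomial time. We use the following PLS-complete problem [16]; see also [6, Section 2.2].

> ITER: given a Boolean circuit computing a map $S$ of $\{0,\dots,2^\ell-1\}$ into itself, with $S(u)\ge u$ for all $u$ and $S(0)>0$, find $u$ with $S(u)>u$ and $S(S(u))=S(u)$.

We also use the fact that $\Phi(\pi)$ can be approximated, along with a corresponding $y$, in time polynomial in the input size and the number of digits required [9]. This holds for every fixed rational $q\ge1$.

**Lemma 2.2:** LOCAL-WEBER *belongs to* PLS.

**Proof:** Let $\tilde F$ be a polynomial-time rational approximation of $F$ with error at most $\epsilon/8$. Given $y$, take a nearest allocation $\pi$, and compute from $\pi$ alone a point $y'$ with $C(y',\pi)\le\Phi(\pi)+\epsilon/4$. Its bit size has a fixed polynomial bound. Let $y'$ be the neighbour of $y$ if $\tilde F(y')\le\tilde F(y)-\epsilon/4$.

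As feasible solutions take $y^0$, and all $y$ within the size bound that satisfy $\tilde F(y)\le\tilde F(y^0)-\epsilon/4$. All of these have $F(y)\le F(y^0)$. If $y$ has no neighbour, then $C(y,\pi)=F(y)<F(y')+\epsilon/2\le\Phi(\pi)+\epsilon$. □

## 3. Quadratic functions with large margins

For $H(x)=\sum_iw_ix_i+\sum_{i<j}w_{ij}x_ix_j$ on $\{0,1\}^N$, with $w_{ji}:=w_{ij}$, define

$$h_i(x):=w_i+\sum_{j\ne i}w_{ij}x_j,\qquad\Lambda_i:=|w_i|+\sum_{j\ne i}|w_{ij}| .$$

We call $h_i$ the *field* of $x_i$.

**Definition 3.1:** $H$ is *$Q$-separated* if $|h_i(x)|\ge\Lambda_i/Q>0$ for all $i$ and all $x\in\{0,1\}^N$.

For such $H$, a point $x$ is a local maximum under single flips if and only if $x_i=1$ exactly when $h_i(x)>0$.

We encode ITER in a separated function by means of a binary counter. A digit of the counter can be set only if it stores a certificate of progress. New certificates are computed with tiny weights, and are then copied through a chain of registers with growing weights. The counter is related to the downward self-reducibility of ITER [10]. Evaluating circuits by decreasing weights is a standard device [13], and hardness with large relative gains was proved for congestion games in [20].

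### 3.1. *The construction*

Fix an instance of ITER and let $L:=\ell+1$. Take a circuit of fan-in two that accepts $(u,\theta)$, where $0\le\theta<2^L$, precisely when

$$S(u)>u\quad\text{and}\quad u\ge\theta .$$

Count its inputs as gates, and let $m$ be the number of gates.

As in [8], form a graph $(V,\mathcal E)$ with one vertex for each gate and each consistent choice of values on the wires of that gate. For the final gate, allow only the output 1. Join two vertices if they disagree on a wire. Independent sets have at most $m$ elements, and those of size $m$ are exactly the accepting computations. We call such a set the *record* of its input $(u,\theta)$, and call $\theta$ its *label*. Let $v_{k,0}$ and $v_{k,1}$ be the vertices asserting that bit $k$ of $\theta$ is 0 and 1, respectively.

A *slot* $\sigma$ consists of bits $x^\sigma_v$, $v\in V$, and a flag bit $f^\sigma$. It *holds* the set $X^\sigma:=\{v\mid x_v^\sigma=1\}$. We first introduce slots $B_0,\dots,B_{L-1}$. We write $b_j$ for the flag of $B_j$, and $b:=\sum_jb_j2^j$.

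Next, take a polynomial-size NAND circuit that reads these slots and outputs a subset of $V$ as follows.

- If $b=0$, it outputs the record of $(0,0)$.
- If $b>0$, let $j$ be least with $b_j=1$. If $B_j$ holds the record of some $(u,b-1)$, and $u$ does not solve ITER, it outputs the record of $(S(u),b)$. This exists, since $S(S(u))>S(u)\ge u+1\ge b$.

Otherwise the output is arbitrary. Introduce bits $z_1,\dots,z_E$ for the gates in topological order, and let $z_k',z_k''$ denote the inputs of gate $k$. We may assume that the outputs are distinct gates.

Finally, put $J:=E+3$ and introduce slots $A_{-J},\dots,A_{L-1}$. We treat the circuit output as a further slot $A_{-J-1}$, whose flag is the constant 1. The *parent* $\sigma'$ of $\sigma=A_j$ is $A_{j-1}$, and that of $\sigma=B_j$ is $A_j$. Each slot has a *required label* $\theta^\sigma$, written here in binary:

$$\theta^{B_j}:=(b_{L-1},\dots,b_{j+1},0,1,\dots,1),\qquad
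\theta^{A_j}:=\begin{cases}(b_{L-1},\dots,b_j,1,\dots,1),&j>0,\\ b,&j\le0.\end{cases}$$

With $R:=100|V|$, set

$$(\omega_\sigma,\Omega_\sigma):=\begin{cases}(R^j,R^{j+2}),&\sigma=A_j,\\(R^{j-1},R^{j+3}),&\sigma=B_j.\end{cases}$$

For $\sigma\ne A_{-J-1}$ define

$$\begin{aligned}
H_\sigma:={}&\Omega_\sigma f^\sigma\Big(\sum_vx_v^\sigma-m+\tfrac12\Big)+\omega_\sigma\sum_vx_v^\sigma\Big(x_v^{\sigma'}+f^{\sigma'}-\tfrac32\Big)\\
&-2\Omega_\sigma\Big(\sum_{uv\in\mathcal E}x_u^\sigma x_v^\sigma+\sum_k\big(x^\sigma_{v_{k,0}}\theta_k^\sigma+x^\sigma_{v_{k,1}}(1-\theta_k^\sigma)\big)\Big),
\end{aligned}$$

and let

$$H:=\sum_\sigma H_\sigma+\sum_{k=1}^ER^{-k-2}z_k\big(\tfrac32-z_k'-z_k''\big). \tag{2}$$

Each $\theta_k^\sigma$ is a constant or a flag, so $H$ is quadratic.

### 3.2. *Its local maxima*

Let $\kappa_v^\sigma$ be the number of neighbours of $v$ in $X^\sigma$, increased by one if $v$ is a vertex $v_{k,0}$ or $v_{k,1}$ that contradicts $\theta^\sigma$. We write $\pm e$ for a remainder of absolute value at most $e$.

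**Lemma 3.2:** *The fields of $z_k$, $f^\sigma$ and $x_v^\sigma$ are, respectively,*

$$R^{-k-2}\big(\tfrac32-z_k'-z_k''\pm\tfrac14\big), \tag{3}$$

$$\Omega_\sigma\big(|X^\sigma|-m+\tfrac12\pm\tfrac14\big), \tag{4}$$

$$\Omega_\sigma(f^\sigma-2\kappa_v^\sigma)+\omega_\sigma\big(x_v^{\sigma'}+f^{\sigma'}-\tfrac32+R\,x_v^{+}\pm\tfrac14\big), \tag{5}$$

*where $x_v^+:=x_v^{A_{j+1}}$ if $\sigma=A_j$ with $j<L-1$, and $x_v^+:=0$ otherwise. Moreover, $H$ is $4R^5$-separated.*

**Proof:** The table bounds the total absolute value of the coefficients that make up each remainder.

| Variable | Remaining occurrences | Bound |
|---|---|---|
| $z_k$ | later gates, and $H_{A_{-J}}$ | $5R^{-k-3}$ |
| flag of $A_j$ | slots with parent $A_j$ | $2\lvert V\rvert R^{j+1}$ |
| $b_j$ | labels of $A_i$ for $i\le j$ and of $B_i$ for $i<j$; the gates | $16R^{j+2}+4R^{-3}$ |
| $x_v^{A_j}$ | $H_{B_j}$ | $R^{j-1}$ |
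| $x_v^{B_j}$ | the gates | $4R^{-3}$ |

This gives (3)–(5). Since $\Omega_\sigma/\omega_\sigma$ and $R$ are integers, the three fields have absolute value at least $R^{-k-2}/4$, $\Omega_\sigma/4$ and $\omega_\sigma/4$. On the other hand, $\Lambda\le4R^{-k-2}$ for $z_k$, and $\Lambda\le R\,\Omega_\sigma\le R^5\omega_\sigma$ for the variables of slot $\sigma$. □

**Theorem 3.3:** *At every local maximum of* (2)*, some $B_j$ holds a record whose $u$ solves* ITER*. Hence finding a local maximum of a $Q$-separated quadratic function is* PLS*-hard with $Q$ polynomially bounded.*

**Proof:** By (3), the NAND circuit is evaluated correctly. The field (5) is negative when $\kappa_v^\sigma\ge1$, because $\Omega_\sigma\ge R^2\omega_\sigma$. So $X^\sigma$ is independent and respects $\theta^\sigma$. By (4), $f^\sigma=1$ exactly when $X^\sigma$ is a record with label $\theta^\sigma$. We then call $\sigma$ *full*.

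Suppose $\sigma$ is not full, and $x_v^+=0$ for all $v$. We claim:

(a) If $\sigma'$ is not full, then $X^\sigma=\emptyset$.

(b) If $\sigma'$ is full, then $\theta^{\sigma'}\ne\theta^\sigma$.

Indeed, by (5), $v\in X^\sigma$ requires both $v\in X^{\sigma'}$ and $f^{\sigma'}=1$. This proves (a), and also $X^\sigma\subset X^{\sigma'}$. If $\sigma'$ were full with the same label, every $v\in X^{\sigma'}$ would have $\kappa^\sigma_v=0$ and a positive field. Then $\sigma$ would be full, which proves (b).

Assume now that no full $B_j$ holds a solution. If $b>0$ and $j$ is least with $b_j=1$, then $B_j$ is full with label $b-1$. So, whether or not $b=0$, the circuit outputs a record with label $b$. That is, $A_{-J-1}$ is full.

Let $j$ be largest with $A_j$ full. If $j\ge0$ and $b_j=0$, then $\theta^{B_j}=\theta^{A_j}$, contradicting (b) for $B_j$. Thus $j<0$ or $b_j=1$. No record has the label $\theta^{B_{L-1}}=2^\ell-1$, so $b_{L-1}=0$, and therefore $j<L-1$. In both cases $\theta^{A_{j+1}}=\theta^{A_j}$.

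Applying (a) successively to $A_{L-1},A_{L-2},\dots,A_{j+2}$ shows that these slots are empty. Then (b) applies to $A_{j+1}$, and gives a contradiction. □

## 4. Location and allocation on intervals

### 4.1. *Interval systems*

**Definition 4.1:** An *interval system* has variables $s_1,\dots,s_K\in[0,1]$, $K\ge2$, and the following rational data:

- a number $\delta>0$;
- for each $i$, a scale $\lambda_i>0$, a slope $\beta_i\in[-\lambda_i,\lambda_i]$, and a set of *stops* $Z_i\subset(0,1)$, either empty or equal to $\{\delta/\lambda_i,\,1-\delta/\lambda_i\}$;
- a list of *terms* $\min\{\alpha s_i+e,\ \alpha's_j+e'\}$ with $i\ne j$, repetitions being allowed.

A *selection* $\mathcal A$ chooses one of the two branches of each term. It defines the convex functions

$$U_i^{\mathcal A}(s_i):=\lambda_i\sum_{t\in Z_i}|s_i-t|+\beta_is_i+(\text{sum of the chosen branches in }s_i).$$

The system is *$(T,P)$-regular*, for $T,P\ge1$, if

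(i) the coefficient of $s_i$ in any branch has absolute value at most $\lambda_i/T$, and

(ii) for every selection, all slopes of $U_i^{\mathcal A}$ have absolute value at least $\lambda_i/P$.

In that case $U_i^{\mathcal A}$ has a unique minimiser $s_i^{\mathcal A}$ on $[0,1]$, which lies in $\{0,1\}\cup Z_i$. The selection is *settled* if, at $s^{\mathcal A}$, no chosen branch exceeds the other branch of its term by more than $\delta/P$.

### 4.2. *Simulating flips*

Products of bits can be written as minima. However, when the two branches tie, a selection may hide an improving flip. We therefore let a circuit with tiny weights find such a flip, and release the variable concerned from its endpoint to the nearest stop. This small movement breaks the ties.

**Lemma 4.2:** *Let $H$ be $Q$-separated with $N$ variables, and let $T$ be a positive integer. In time polynomial in $T$ and the size of $(H,Q)$, one can construct a $(T,16TQN)$-regular interval system in which every settled selection yields a local maximum of $H$. Its number of variables does not depend on $T$.*

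**Proof:** *Construction.* Take a NAND circuit with input $x$ and distinct output gates $p_1,\dots,p_N$, such that $p_i=1$ exactly when $i$ is the least index whose flip increases $H(x)$. Number its gates $1,\dots,E'$ in topological order, and put

$$W_k:=100^{-k}\min_i\Lambda_i/Q,\qquad\delta:=W_{E'}/100 .$$

For each bit $x_i$ there is a *main variable* $s_i$. It has scale $\lambda_i:=4T\Lambda_i$, stops at $\delta_i:=\delta/\lambda_i\le1/100$ and $1-\delta_i$, and slope

$$\beta_i:=-w_i-\sum_{j>i}\max\{w_{ij},0\}.$$

For gate $k$ there is a variable $z_k$ with scale $2TW_k$, no stops, and slope $-\frac32W_k$. We also write $p_i$ for the variable of that output gate. There are three kinds of terms.

- *Pair terms.* For $i<j$, include $|w_{ij}|\min\{s_i,s_j\}$ if $w_{ij}<0$, and $w_{ij}\min\{s_i,1-s_j\}$ if $w_{ij}>0$.
- *Gate terms.* For each of the two inputs $s$ of gate $k$, include $W_k\min\{z_k,3s-1\}$.
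- *Control terms.* For each $i$, include $3T$ copies of each of
$$\min\{4\Lambda_is_i,\ \tfrac\delta T(2-3p_i)\}\quad\text{and}\quad\min\{4\Lambda_i(1-s_i),\ \tfrac\delta T(2-3p_i)\}.$$

*Regularity.* Condition (i) is immediate. For (ii), fix any selection.

The slope for $z_k$ is $W_k(c-\frac32)$, where $c$ counts the chosen first branches of its two gate terms, plus a remainder of absolute value at most $6\sum_{l>k}W_l+18\delta<W_k/4$.

For $s_i$, the pair terms and $\beta_i$ together contribute $-h_i(x')$, where each bit $x'_j$ is determined by the branch chosen in the term joining $i$ and $j$. The gate terms contribute at most $6\sum_kW_k<\Lambda_i/(4Q)$. The sum $g_i$ of these contributions therefore satisfies

$$\Lambda_i/(2Q)\le|g_i|\le2\Lambda_i .$$

The stops and control terms add integer multiples of $4\Lambda_i$. Thus (ii) holds with $P:=16TQN$.

*Settled selections.* Let $\mathcal A$ be settled. Evaluate all variables at $s^{\mathcal A}$, and round the main variables to $x\in\{0,1\}^N$. Every variable is within $1/100$ of a bit, and the gate variables are bits. The branches of a gate term thus differ by at least $W_k/2>\delta/P$, and the first is chosen exactly when the input rounds to 1. It follows that the gates evaluate the circuit at $x$.

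The branches of a control term differ by at least $\delta/T>\delta/P$, so the smaller one is chosen. Note that the stops contribute the successive slopes $-2\lambda_i,0,2\lambda_i$.

Suppose $p_i=0$. If $s_i\le\delta_i$, the control terms add $3\lambda_i$ to each slope. All slopes are then positive, so $s_i=0$. Symmetrically, $s_i\ge1-\delta_i$ forces $s_i=1$. Hence $s_i=x_i$.

Suppose now that $x$ is not a local maximum. Then $p_i=1$ for exactly one $i$, and flipping $x_i$ increases $H$. The control terms add nothing to $U_i^{\mathcal A}$, whose slopes are therefore $g_i-2\lambda_i$, $g_i$ and $g_i+2\lambda_i$. Thus

$$s_i=\delta_i\ \text{ if }g_i>0,\qquad s_i=1-\delta_i\ \text{ if }g_i<0. \tag{6}$$

All other main variables are at endpoints. So the branches of the pair term joining $i$ and $j$ differ by at least $|w_{ij}|\delta_i$, and choosing the smaller one gives $x_j'=x_j$. This choice is forced when $|w_{ij}|>\Lambda_i/(4QN)$, since then $|w_{ij}|\delta_i>\delta/P$. The other pair terms have total weight at most $\Lambda_i/(4Q)$. Consequently

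$$|g_i+h_i(x)|\le\Lambda_i/(2Q),$$

and $g_i$ has the sign of $-h_i(x)$. By (6), $x_i=1$ exactly when $h_i(x)>0$. So flipping $x_i$ decreases $H$, a contradiction. □

## 5. Embedding in three dimensions

### 5.1. *Two geometric lemmas*

Let

$$\gamma(t):=(3t,3t^2,2t^3),\qquad o_i:=\gamma(i),\qquad u_i:=\frac{(1,2i,2i^2)}{1+2i^2}\qquad(i=1,\dots,K).$$

Then $u_i$ is the unit tangent at $o_i$, and distinct points $o_i$ are at least 14 apart. We use spheres tangent to this curve at two points. Such spheres were applied to lower bounds for global clustering in [4].

**Lemma 5.1:** *There are an integer $D\ge7$, polynomially bounded in $K$, and rational points $c_{ij}$, $i\ne j$, with the following properties.*

(i) *$o_i$ and $o_j$ have the same distance $\rho_{ij}\in[7,D]$ from $c_{ij}$, and $\langle o_i-c_{ij},u_i\rangle=\langle o_j-c_{ij},u_j\rangle=0$.*

(ii) *$\|o_k-c_{ij}\|\ge\rho_{ij}+9/(2D)$ for $k\ne i,j$.*

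(iii) *The matrix with rows $u_i$, $u_j$, $o_i-o_j$ has an inverse of norm at most $D$.*

**Proof:** The polynomial

$$\chi(t):=(t-i)^2(t-j)^2\big(4(t+i+j)^2+8(i^2+ij+j^2)+9\big)$$

agrees with $\|\gamma(t)\|^2=4t^6+9t^4+9t^2$ in degrees four and above. Hence $\chi(t)=\|\gamma(t)-c_{ij}\|^2-\rho_{ij}^2$ for a rational point $c_{ij}$ of polynomially bounded norm. Take $D$ to bound all distances $\|o_k-c_{ij}\|$. The double zeros of $\chi$ give (i), and $\chi(k)\ge9$ gives (ii).

If $v$ is orthogonal to the three rows in (iii), then $\langle v,\gamma(t)-o_i\rangle$ has degree at most three and double zeros at $i$ and $j$. So $v=0$. After clearing the denominators of $u_i$ and $u_j$, the matrix is non-singular with polynomially bounded integer entries. Its inverse is therefore polynomially bounded, and we enlarge $D$ accordingly. □

The next lemma shows that many points at the two ends of a segment confine a facility to it. The error is proportional to the distance from an endpoint, and does not involve the length of the segment.

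**Lemma 5.2:** *Let $y^*$ lie on a segment $[p,p']$. Let $G$ be $n_0$-Lipschitz, with $G(x)-G(y^*)\ge\|x-y^*\|/(2P)$ on the segment, where $P\ge1$. Let $0<\eta\le1/2$ and $M\ge P(n_0+1)^2/\eta$, and set*

$$\psi(y):=M\big(\|y-p\|+\|y-p'\|\big)+G(y).$$

*If $\psi(y)\le\psi(y^*)+\epsilon$, then $\|y-y^*\|\le4P\epsilon+2\eta\|y^*-p\|$.*

**Proof:** Let $x$ be the point of the segment nearest to $y$. Put $t:=\|y-x\|$, $r:=\|y-p\|\ge t$ and $\Delta:=\|y-y^*\|$. Reading $0/0$ as 0, we have

$$\|y-p\|+\|y-p'\|-\|p-p'\|\ge t^2/(2r).$$

Indeed, if $x$ is an endpoint, the left side is at least $t$. Otherwise it is at least $r-\|x-p\|=t^2/(r+\|x-p\|)$. Therefore

$$\epsilon\ge\frac{Mt^2}{2r}-n_0t+\frac{\Delta-t}{2P}\ge\frac\Delta{2P}-\frac{(n_0+1)^2r}{2M}.$$

So $\Delta\le2P\epsilon+\eta r$. Now use $r\le\Delta+\|y^*-p\|$. □

### 5.2. *The main theorem*

**Theorem 5.3:** LOCAL-WEBER *is* PLS*-complete, even for distinct points in $\mathbb R^3$. For each fixed $\xi\in(0,1]$, it remains* PLS*-hard to find just the allocation $\pi$ of an $\epsilon$-stable pair with $F(y)\le n^{1-\xi}F(y^0)$.*

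**Proof:** Membership is Lemma 2.2. For hardness, start from ITER and apply Theorem 3.3 and Lemma 4.2. The number $K$ of variables does not depend on $T$, so we may take $T:=6D^3$, with $D$ from Lemma 5.1. It remains to obtain a settled selection of the resulting $(T,P)$-regular system.

*Parameters.* Let $n_0$ be the total number of variables, stops and terms. Put $\eta:=1/(100TPn_0)$, and choose a polynomially bounded integer $M$ with

$$M\ge P(n_0+1)^2/\eta,\qquad M^\xi\ge12KD^2n_0 .$$

Choose a rational $\zeta>0$ of polynomial bit size such that, for all variables and terms,

$$\zeta\lambda_i\le1/M\le\eta,\qquad\zeta\lambda_i^2\le\eta\delta,\qquad\zeta|e-e'|\le\eta,\qquad\zeta\delta\le1 .$$

Let $\epsilon:=\eta\zeta\delta/P\le\eta$.

*The points.* Variable $i$ is represented by the segment

$$Y_i(s):=o_i+\zeta\lambda_is\,u_i,\qquad s\in[0,1].$$

Place $M$ *heavy* points at each of its ends. There are also $n_0$ *light* points, of three kinds.

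(a) For each stop $t\in Z_i$, place a point at $Y_i(t)$.

(b) For each $i$, place a rational point $a$ within distance 3 of $o_i$, such that the derivative of $\|\cdot-a\|$ in direction $u_i$ stays within $2\eta$ of $\beta_i/\lambda_i$ along the segment. It suffices to round a point at distance 2 from $o_i$ with $\langle o_i-a,u_i\rangle=2\beta_i/\lambda_i$.

(c) For a term $\min\{\alpha s_i+e,\alpha's_j+e'\}$, let $v$ solve

$$\langle v,u_i\rangle=-\alpha/\lambda_i,\qquad\langle v,u_j\rangle=-\alpha'/\lambda_j,\qquad\langle v,o_i-o_j\rangle=-\zeta(e-e').$$

Then $\|v\|\le2D/T\le1/2$. The map $r\mapsto\|o_i-c_{ij}-rv\|$ is thus a contraction, with fixed point in $[2\rho_{ij}/3,2\rho_{ij}]$. Compute a rational $r\in[4,3D]$ within $\eta/2$ of this fixed point, and place a point at $a:=c_{ij}+rv$. Then $\|a-c_{ij}\|\le1/D$, and $\|o_i-a\|$ is within $\eta$ of $r$.

For a point of kind (c), Lemma 5.1(i) gives $\langle o_i-a,u_i\rangle=r\alpha/\lambda_i$, and likewise for $j$. Expanding the squares,

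$$\|Y_i(s)-a\|^2-\|Y_j(s')-a\|^2=2r\zeta(\alpha s+e-\alpha's'-e')+\zeta^2(\lambda_i^2s^2-\lambda_j^2s'^2). \tag{7}$$

The case $s=s'=0$ shows that $\|o_j-a\|$ is within $4\eta$ of $r$. So every point of the two segments has distance within $5\eta$ of $r$ from $a$. Along segment $i$, the derivative of $\|\cdot-a\|$ in direction $u_i$ is

$$\frac{r\alpha/\lambda_i+\zeta\lambda_is}{\|Y_i(s)-a\|},$$

which is within $2\eta$ of $\alpha/\lambda_i$. The analogous statement holds along segment $j$.

Take $y^0:=(o_1,\dots,o_K)$. Then $F(y^0)\le K+2Dn_0\le3Dn_0$ and $n=2KM+n_0\le3KM$. The choice of $M$ gives

$$n^{1-\xi}\big(F(y^0)+1\big)\le M/D. \tag{8}$$

*Reading a selection.* Let $(y,\pi)$ be $\epsilon$-stable with $F(y)\le M/D$. Because of the heavy points, each $o_i$ has a facility within distance $1/D$. These $K$ facilities are distinct, and we number them accordingly.

Each point is served to within $\epsilon$ of its least distance to a facility. So the heavy points, and those of kinds (a) and (b), are allocated to the facility of their own segment. By Lemma 5.1(ii), a point of kind (c) is closer to $y_i$ and $y_j$ than to any other facility, by at least $1/(2D)>\epsilon$. It is therefore allocated to $i$ or $j$. Thus $\pi$ alone determines a selection $\mathcal A$.

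*Locating the facilities.* Let $G_i$ be the sum of the distances to the light points in cluster $i$. Along segment $i$, its derivative in direction $u_i$ differs from $(U_i^{\mathcal A})'/\lambda_i$ by at most $2\eta n_0\le1/(2P)$. By regularity, $G_i$ satisfies the hypothesis of Lemma 5.2 at $y_i^*:=Y_i(s_i^{\mathcal A})$.

This point is within $\zeta\delta$ of an end of the segment, and $y_i$ is $\epsilon$-optimal for its cluster. Hence

$$\|y_i-y_i^*\|\le4P\epsilon+2\eta\zeta\delta=6\eta\zeta\delta. \tag{9}$$

*The selection is settled.* Suppose the point $a$ of a term is allocated to $i$, the other case being symmetric. Then $\|y_i-a\|\le\|y_j-a\|+\epsilon$, and (9) gives

$$\|y_i^*-a\|-\|y_j^*-a\|\le13\eta\zeta\delta .$$

The sum of these two distances is at most $3r$. Using (7),

$$2r\zeta\big(\alpha s_i^{\mathcal A}+e-\alpha's_j^{\mathcal A}-e'\big)\le39r\eta\zeta\delta+\zeta^2\lambda_j^2\le40r\eta\zeta\delta .$$

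The chosen branch therefore exceeds the other by at most $20\eta\delta\le\delta/P$. So $\mathcal A$ is settled, and yields a solution of ITER.

*Distinct points.* Finally, make the points distinct by moving each by at most $\epsilon/(4n)$, and ask for tolerance $\epsilon/2$. Every value $C(y,\pi)$ changes by at most $\epsilon/4$. A solution of the perturbed instance is thus $\epsilon$-stable for the original one, and satisfies $F(y)\le M/D$ by (8). The number of points and all bit sizes are polynomial. □

**Corollary 5.4:** *For $q=1$ and $d=3$, it is* PLS*-hard to find a nearest allocation of a local minimiser $y$ of $F$ with $F(y)\le F(y^0)$.*

## 6. Polynomial cases

### 6.1. *Exponents above one*

Fix a rational $q>1$. We assume that there are more than $K$ distinct points, since otherwise $F=0$ is trivially attained. Each non-empty cluster has a unique optimal centre. Call $\pi$ *strict* if no cluster is empty, and every point is strictly closer to its own centre than to any other. Near these centres, $F$ equals the strictly convex function $C(\cdot,\pi)$. They therefore form a strict local minimiser of $F$.

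A *neighbour* of $\pi$ is obtained by reallocating one point, or by merging two clusters and giving one point to the freed facility. The first move is Hartigan's, which is known to escape some fixed points of Lloyd's method [21]. The second resembles the swaps of [12]. Accepting only substantial improvements is also standard [17]. Our observation is that approximate optimality for these two moves implies exact strictness.

**Lemma 6.1:** *There are $c,e>0$, depending only on $q$, such that every allocation $\pi$ that is not strict has a neighbour $\pi'$ with $\Phi(\pi')\le(1-cn^{-e})\Phi(\pi)$.*

**Proof:** Scale so that $\Phi(\pi)=1$, and let $y$ be the centres. Every point is within distance 1 of its centre, and some point $a^*$ costs at least $1/n$. If a cluster is empty, moving $a^*$ to it gains at least $1/n$. Otherwise some point $a$ in a cluster $i$ has $\|a-y_j\|\le\|a-y_i\|$ for some $j\ne i$.

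Suppose first that $\|y_i-y_j\|\le1/(2qn^2)$. Serve cluster $j$ from $y_i$, and use the freed facility for $a^*$. By Minkowski's inequality,

$$\Phi(\pi')^{1/q}\le(1-1/n)^{1/q}+\frac{n^{1/q}}{2qn^2}\le1-\frac1{2qn}.$$

Otherwise $\|a-y_i\|\ge r:=1/(4qn^2)$. Reallocate $a$ to $j$, and move $y_j$ towards $a$ by $\min\{t,\|a-y_j\|\}$, where $0<t\le r$. The new cost of $a$ is at most

$$(\|a-y_i\|-t)^q\le\|a-y_i\|^q-tr^{q-1}.$$

On the ball of radius 2, the gradient of $\|\cdot\|^q$ is Hölder continuous with exponent $\beta:=\min\{q-1,1\}$ and some constant $L_q$. The cost of the old cluster $j$ has zero gradient at $y_j$, so it rises by at most $L_qnt^{1+\beta}$. The choice

$$t:=\min\big\{r,\ (r^{q-1}/(2L_qn))^{1/\beta}\big\}$$

gives a net gain of at least $tr^{q-1}/2$. □

**Theorem 6.2:** *Fix a rational $q>1$. Given $K$, $d$, a start $y^0$, and data with more than $K$ distinct points, a strict allocation $\pi$ with $\Phi(\pi)\le F(y^0)$ can be found in polynomial time. For $q=2$ this gives an exact, rational, strict local minimiser of $F$.*

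**Proof:** Start from a nearest allocation for $y^0$, and put $\vartheta:=cn^{-e}$, where we may take $c\le1/2$. Estimate $\Phi$ at the current allocation and at its $O(nK^2)$ neighbours, to relative accuracy $\vartheta/10$. Move to a neighbour whenever its estimate is at most $1-\vartheta/2$ times the current one.

Each move multiplies $\Phi$ by at most $1-\vartheta/4$. Some cluster always contains two distinct points, so $|\log\Phi|$ is polynomially bounded in the input size. The method therefore stops after polynomially many moves. By Lemma 6.1, it can stop only at a strict allocation. □

### 6.2. *A fixed number of facilities*

We return to $q=1$. To *update* a facility means to make it $\epsilon'$-optimal for its cluster, where $\epsilon':=\epsilon/(nK)$, without increasing its cost. This takes polynomial time: compute a more accurate solution, and keep the old position unless a decrease is certified. A facility with an empty cluster is placed at $a_1$.

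**Algorithm 6.1:** Location–allocation, one point at a time

(1) Take a nearest allocation $\pi$ for $y^0$, and update all facilities.

(2) Find a point $a_k$ with the largest excess $v:=\|a_k-y_{\pi(k)}\|-\min_j\|a_k-y_j\|$. If $v\le\epsilon/n$, stop.

(3) Reallocate $a_k$ to a nearest facility, update the two facilities concerned, and return to Step (2).

The comparisons in Step (2) involve a bounded number of square roots, so they can be made exactly. On termination the pair is $\epsilon$-stable, and $F(y)\le F(y^0)$.

We say that an iteration *touches* the two facilities it updates. Its *gain* $g$ is the decrease in $C$, so $g\ge v>\epsilon/n\ge\epsilon'$. Let $\rho_i$ denote the distance from $y_i$ to the nearest data point at the start of the iteration.

**Lemma 6.3:** *If an iteration with gain $g$ touches facility $i$, then $\rho_i\le32ng$.*

**Proof:** Assume $\rho_i>0$. The gradients at $y_i$ of the costs of the old and the new cluster differ by a unit vector. One of them therefore has norm at least $1/2$. Both gradients are $2n/\rho_i$-Lipschitz within distance $\rho_i/2$ of $y_i$. So a step of length $\rho_i/(4n)$ lowers one of the two costs by at least $\rho_i/(16n)$.

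If this is the old cost, then $\rho_i/(16n)\le\epsilon'$. If it is the new one, then $\rho_i/(16n)\le g+\epsilon'$. □

**Theorem 6.4:** *In any dimension, Algorithm 6.1 stops within $n^{O(K^2)}\ell^{2K}$ iterations, where $\ell:=\lceil\log_2(2+nF(y^0)/\epsilon)\rceil$. For fixed $K$, it solves* LOCAL-WEBER *in polynomial time.*

**Proof:** Let $t_k$ be the greatest length of a run of consecutive iterations that touch at most $k$ facilities in total. Then $t_1=0$. Fix such a run, with $I$ the set of touched facilities, and write $\bar\rho:=\max_{i\in I}\rho_i\le F(y^0)$. Call an iteration *major* if $\bar\rho\le\epsilon$, or if it touches a facility with $\rho_i\ge\bar\rho/2$.

Consider a major iteration with gain $g$. By Lemma 6.3 and $\epsilon<ng$, we have $\bar\rho\le64ng$. Obtain $\hat y$ from $y$ by moving each facility in $I$ to a nearest data point. Since $C(y,\pi)-F(y)\le nv\le ng$,

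$$|C(y,\pi)-F(\hat y)|\le65n^2g. \tag{10}$$

During the run, $F(\hat y)$ takes at most $n^k$ values, and the gains fall into at most $\ell$ intervals of the form $(g_0,2g_0]$. Fix one value and one interval. By (10), the corresponding iterations start with $C$ in an interval of length $260n^2g_0$. Each lowers $C$ by more than $g_0$, and $C$ never increases. So there are at most $m_k:=261n^{k+2}\ell$ major iterations in all.

A non-major iteration cannot decrease $\bar\rho$. A run of non-major iterations therefore splits into at most $\ell$ parts, in each of which $\bar\rho$ stays in an interval $(r,2r]$. The facility attaining $\bar\rho$ at the start of a part is not touched during that part, since the first iteration to touch it would be major. Each part thus has length at most $t_{k-1}$. We conclude that

$$t_k\le m_k+(m_k+1)\,\ell\,t_{k-1},$$

which gives the claimed bound for $t_K$. □

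## 7. Concluding remarks

Unless all of PLS is solvable in polynomial time, the logarithmic dependence on accuracy that interior point methods give for one facility cannot be extended to stable configurations of arbitrarily many, with polynomial dependence on the data and without increasing the objective. For unit weights, the obstruction requires both the exponent $q=1$ and an unbounded number of facilities.

Three questions remain open. Our embedding uses the fact that any two Voronoi cells can be adjacent in $\mathbb R^3$, so the planar case needs a different construction. We do not know whether hardness persists if the bound on $F(y)$ is replaced by the requirement that all facilities be distinct and serve some point. Finally, condition (ii) of Definition 4.1 is lost when points may be split between facilities, so our argument does not determine the complexity of finding semi-critical points of (1) below a given objective value.

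## References

[1] E. Alekseeva, Yu. Kochetov and A. Plyasunov, *Complexity of local search for the p-median problem*, European Journal of Operational Research **191** (2008), 736–752.

[2] D. Arthur, B. Manthey and H. Röglin, *Smoothed analysis of the k-means method*, Journal of the ACM **58** (2011).

[3] S. Brauer, *Complexity of single-swap heuristics for metric facility location and related problems*, Theoretical Computer Science **754** (2019), 88–106.

[4] V. Cohen-Addad, A. de Mesmay, E. Rotenberg and A. Roytman, *The bane of low-dimensionality clustering*, in: *Proceedings of SODA*, 2018.

[5] L. Cooper, *Heuristic methods for location-allocation problems*, SIAM Review **6** (1964), 37–53.

[6] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, *The complexity of gradient descent: CLS = PPAD ∩ PLS*, Journal of the ACM **70** (2023); arXiv:2011.01929.

[7] ———, *The complexity of computing KKT solutions of quadratic programs*, Journal of the ACM **72** (2025); arXiv:2311.13738.

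[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, *Interactive proofs and the hardness of approximating cliques*, Journal of the ACM **43** (1996), 268–292.

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[10] P. Harsha, D. Mitropolsky and A. Rosen, *Downward self-reducibility in TFNP*, in: *Proceedings of ITCS*, 2023.

[11] D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, *How easy is local search?*, Journal of Computer and System Sciences **37** (1988), 79–100.

[12] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman and A. Y. Wu, *A local search approximation algorithm for k-means clustering*, Computational Geometry **28** (2004), 89–112.

[13] M. W. Krentel, *On finding and verifying locally optimal solutions*, SIAM Journal on Computing **19** (1990), 742–749.

[14] B. Manthey, N. Morawietz, J. van Rhijn and F. Sommer, *Complexity of local search for Euclidean clustering problems*, in: *Proceedings of ISAAC*, 2024.

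[15] N. Megiddo and K. J. Supowit, *On the complexity of some common geometric location problems*, SIAM Journal on Computing **13** (1984), 182–196.

[16] T. Morioka, *Classification of search problems and their definability in bounded arithmetic*, M.Sc. thesis, University of Toronto, 2001.

[17] J. B. Orlin, A. P. Punnen and A. S. Schulz, *Approximate local search in combinatorial optimization*, SIAM Journal on Computing **33** (2004), 1201–1214.

[18] T. Roughgarden and J. R. Wang, *The complexity of the k-means method*, in: *Proceedings of ESA*, 2016.

[19] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM Journal on Computing **20** (1991), 56–87.

[20] A. Skopalik and B. Vöcking, *Inapproximability of pure Nash equilibria*, in: *Proceedings of STOC*, 2008.

[21] M. Telgarsky and A. Vattani, *Hartigan's method: k-means clustering without Voronoi*, in: *Proceedings of AISTATS*, 2010.

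[22] T. Valkonen, *Extension of primal-dual interior point methods to diff-convex problems on symmetric cones*, Optimization **62** (2013), 345–377.

[23] A. Vattani, *k-means requires exponentially many iterations even in the plane*, Discrete & Computational Geometry **45** (2011), 596–616.

[24] G. Xue and Y. Ye, *An efficient algorithm for minimizing a sum of Euclidean norms with applications*, SIAM Journal on Optimization **7** (1997), 1017–1036.

[25] *The computational landscape of constrained cubic regularization and quadratic programming*, preprint, arXiv:2612.28880 (2026).
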